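# Sharp Limits of Smoothing Coordinate Descent for Minimax Sparse Logistic Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimax sparse logistic regression is trained through subproblems that minimize the maximum of $T$ strongly convex functions. Tan, Tsang, and Wang solve them by exact cyclic coordinate descent on a log-sum-exp approximation whose parameter $q_k$ changes between sweeps. We determine what the choice of $q_k$ can achieve. A nondecreasing schedule solves every instance if and only if $q_k\to\infty$ and $\sum_k1/q_k=\infty$. In particular, the geometric schedule of the original method fails on a dataset with two examples and two features. A schedule planned for $K$ sweeps attains error $O(K^{-2}\log^2K)$ on every instance, with an instance-dependent constant and without momentum or any nondegeneracy assumption. Under strict complementarity it attains $O(K^{-2})$. Both rates are optimal: on explicit datasets, started at the center of the domain, no schedule does better, even one that is nonmonotone or chosen with knowledge of the solution. If the instance may depend on $K\ge\log T$, the optimal error for three examples with bounded data is of order $(\log T)/K$.**

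***Index Terms*—Coordinate descent, lower bound, minimax problem, smoothing schedule, sparse logistic regression.**

## I. Introduction

Sparse logistic regression (LR) fits a classifier and selects its features at the same time. Given examples $x_i\in\mathbb R^m$ with labels $y_i\in\{\pm1\}$, the minimax sparse LR (MSLR) model of Tan, Tsang, and Wang [1] is

$$\min_{d\in[0,1]^m,\ \|d\|_1\le r}\ \min_w\ \frac12\sum_{j=1}^m d_jw_j^2+C\sum_{i=1}^n\log\big(1+e^{-y_i(w\odot d)'x_i}\big).$$

It is trained by a cutting plane algorithm. Once the feature subsets $d^1,\dots,d^T$ have been generated, one must solve

$$\min_{\alpha\in[0,C]^n}f(\alpha),\qquad f=\max_{t\le T}f_t,\qquad f_t(\alpha)=\tfrac12\alpha'Q_t\alpha+G(\alpha).\tag{1}$$

Here $(Q_t)_{il}=y_iy_l\sum_jd_j^tx_{ij}x_{lj}$ and $G(\alpha)=\sum_i[\alpha_i\log\alpha_i+(C-\alpha_i)\log(C-\alpha_i)]$.

The solver of [1] replaces $f$ by

$$F_q(\alpha)=\frac1q\log\sum_{t=1}^Te^{qf_t(\alpha)},$$

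minimizes $F_q$ over each coordinate in turn, increases $q$, and repeats. Its implementation increases $q$ geometrically. Two guarantees are stated in [1]: convergence to the solution of (1), and a "weakly linear" rate. The latter combines a smoothing error of order $1/q$ with a contraction factor $1-\Theta(q^{-3})$ [1, Th. 3 and Lemma 6]. After $K$ sweeps it therefore gives about $K^{-1/3}$ at best. The standard analysis of unaccelerated smoothing gives about $K^{-1}$ [3].

These guarantees leave open how fast the method can be. A small $q$ biases the solution, whereas a large $q$ forces short coordinate steps. This paper resolves the tradeoff, with the following contributions.

1) We characterize the nondecreasing schedules that always converge. Geometric schedules are not among them, so the convergence claim of [1] needs an additional hypothesis.

2) We give a schedule for a prescribed number $K$ of sweeps whose error is $O(K^{-2}\log^2K)$ on each fixed instance, and $O(K^{-2})$ under strict complementarity.

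3) We construct datasets on which these rates cannot be improved by any schedule. We also show that $1/K$ is the best order if one schedule must serve all stopping times, or if the bound must be uniform over bounded data.

Section II describes the method and analyzes one sweep. Section III presents the results and compares them with earlier work, and Section IV concludes. The theorems are proved in the appendices.

## II. Smoothing Coordinate Descent

### A. Notation and Definitions

The superscript $'$ on a vector denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $T\ge2$. We take $C=1$. This loses no generality, because the substitution $\alpha=C\tilde\alpha$ replaces $(Q_t,q)$ by $(CQ_t,Cq)$ and rescales errors by $C$.

Each $f_t$ is then $4$-strongly convex. The slope of $G$ is infinite at the boundary, so the minimizer $\alpha^*$ of $f$ and all coordinatewise minimizers of $F_q$ lie in $(0,1)^n$. With $f^*=f(\alpha^*)$,

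$$f(\alpha)-f^*\ge2\|\alpha-\alpha^*\|^2.\tag{2}$$

The size of an instance is measured by

$$B=\max_{t,i}\sum_l|(Q_t)_{il}|,\qquad M=(1+nB)^2.$$

For a probability vector $\lambda\in\mathbb R^T$, define

$$L(\alpha,\lambda)=\sum_t\lambda_tf_t(\alpha),\qquad D(\lambda)=\min_\alpha L(\alpha,\lambda)\le f^*,\qquad H(\lambda)=-\sum_t\lambda_t\log\lambda_t.$$

The optimal multipliers are the probability vectors in the nonempty polytope

$$\Lambda^*=\{\lambda:\ \nabla_\alpha L(\alpha^*,\lambda)=0,\ L(\alpha^*,\lambda)=f^*\}.$$

*Strict complementarity* means that some $\lambda\in\Lambda^*$ is positive at every $t$ with $f_t(\alpha^*)=f^*$.

Let $\lambda_q(\alpha)$ be the probability vector proportional to $(e^{qf_t(\alpha)})_t$, and let $\mathrm{KL}$ denote relative entropy. Since $-\log\lambda_q(\alpha)_t=q(F_q(\alpha)-f_t(\alpha))$, every probability vector $\lambda$ satisfies

$$F_q(\alpha)=L(\alpha,\lambda)+\frac{H(\lambda)+\mathrm{KL}(\lambda\,\|\,\lambda_q(\alpha))}{q}.\tag{3}$$

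Thus $F_q=\max_\lambda(L+H/q)$ is nonincreasing in $q$, and $f\le F_q\le f+(\log T)/q$.

### B. The Method

A *schedule* is a sequence of positive numbers $q_1,q_2,\dots$. Values may repeat, which allows several sweeps with the same parameter.

> **Algorithm 1** Smoothing Coordinate Descent [1]
>
> Given $\alpha^0\in(0,1)^n$, repeat for $k=1,2,\dots$:
>
> 1. Starting from $\alpha^{k-1}$, minimize $F_{q_k}$ exactly over coordinates $1,\dots,n$, in this order.
> 2. Call the result $\alpha^k$.

We write $e_k=f(\alpha^k)-f^*$ for the error after $k$ sweeps.

### C. Progress of One Sweep

We measure progress against the duality gap of the smoothed problem,

$$\Gamma_q(\alpha)=L(\alpha,\lambda_q(\alpha))-D(\lambda_q(\alpha))\ge0.$$

The following estimate needs no upper bound on the curvature of $G$.

*Lemma 1:* A sweep from $\alpha$ decreases $F_q$ by at least $\Gamma_q(\alpha)/(M\max\{1,q\})$.

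*Proof:* Let $a^0=\alpha,a^1,\dots,a^n$ be the points of the sweep, let $\lambda^i=\lambda_q(a^i)$, and let $\Delta$ be the total decrease. By (3),

$$F_q(a^{i-1})-F_q(a^i)=b_i+\tfrac1q\mathrm{KL}(\lambda^i\|\lambda^{i-1}),\qquad b_i=L(a^{i-1},\lambda^i)-L(a^i,\lambda^i).$$

Exact minimization gives $\partial_iL(a^i,\lambda^i)=0$, so $b_i\ge2\|a^i-a^{i-1}\|^2$. Summing, and using Pinsker's inequality, we obtain

$$\sum_ib_i\le\Delta,\qquad\|a^n-a^0\|^2\le\Delta/2,\qquad\|\lambda^i-\lambda^0\|_1\le\varepsilon:=\sqrt{2nq\Delta}.$$

The partial derivatives of $\frac12\alpha'Q_t\alpha$ are bounded by $B$ on the cube, and $G$ is common to all $f_t$. Hence

$$L(a^0,\lambda^0)-L(a^n,\lambda^0)\le\sum_ib_i+B\varepsilon\|a^n-a^0\|_1\le(1+nB\sqrt q)\Delta.$$

The points $a^n$ and $a^i$ have the same $i$th coordinate, so

$$|\partial_iL(a^n,\lambda^0)|=|\partial_iL(a^n,\lambda^0)-\partial_iL(a^i,\lambda^i)|\le B\big(\sqrt{\Delta/2}+\varepsilon\big).$$

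Strong convexity now gives

$$L(a^n,\lambda^0)-D(\lambda^0)\le\tfrac18\|\nabla_\alpha L(a^n,\lambda^0)\|^2\le\tfrac18nB^2(1+4nq)\Delta.$$

Adding the two estimates yields $\Gamma_q(\alpha)\le(1+nB+\frac58n^2B^2)\max\{1,q\}\Delta$, which proves the lemma. ∎

## III. Optimal Smoothing Schedules

### A. Convergence

*Theorem 1:* Let $\{q_k\}$ be nondecreasing. Algorithm 1 converges to $\alpha^*$ for every instance and every starting point if and only if

$$q_k\to\infty\qquad\text{and}\qquad\sum_k1/q_k=\infty.$$

Appendix A contains the proof. A geometric schedule violates the second condition, even if each value is held for any fixed number of sweeps. The convergence statements of [1, Prop. 3, Ths. 2 and 5] therefore fail for coordinate descent with such schedules. The argument there treats a Lipschitz constant as fixed, although it grows with $q_k$.

### B. Attainable Rates

Put $\gamma=1/(128M)$. We consider the *linear* schedule $q_k=1+\gamma k$ and, for a horizon $K\ge2$, the *quenched* schedule

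$$q_k=\frac{1+\gamma k}{\big(1-k/(K+1)\big)^2},\qquad k=1,\dots,K.\tag{4}$$

Both use the instance only through $M$.

*Theorem 2:* Let $U=e_0+2\log T$. The following hold for every instance and every starting point.

1) The linear schedule gives $e_k\le U/(1+\gamma k)$ for all $k$. The quenched schedule gives $e_K\le U/(1+\gamma K/2)$.

2) There is a constant $A$, depending only on $Q_1,\dots,Q_T$, such that the quenched schedule gives

$$e_K\le A\,\frac{\log^2K}{K^2}.$$

Under strict complementarity it gives $e_K\le A/K^2$.

Appendix B contains the proof, which treats the two halves of the run separately. The first half brings the iterate within distance $O((\log K)/K)$ of $\alpha^*$. Its error can still be of order $1/K$, because $f$ has kinks. The second half removes this first-order error while keeping the distance of the same order.

### C. Lower Bounds

Set

$$\omega=\tfrac49\log\tfrac54+\tfrac14\log3\approx0.374,\qquad\pi^*=\tfrac{4}{9\omega}\log\tfrac54\approx0.265<\tfrac13.$$

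For an integer $N\ge1$ and $\delta\in(0,1]$, the dataset $\mathcal I(N,\delta)$ has three examples and $2N+1$ features:

| Feature type | Copies | $(y_ix_{ij})_{i=1,2,3}$ |
|---|---|---|
| 1 | $N$ | $\sqrt\omega\,(0,\ 9/4,\ 0)$ |
| 2 | $1$ | $\sqrt\omega\,(0,\ 0,\ 4)$ |
| 3 | $N$ | $\sqrt\omega\,(2\delta,\ 0,\ 4-4\delta)$ |

For small $\delta$, type 3 nearly duplicates type 2. The dataset $\mathcal I_0$ is obtained from $\mathcal I(1,1)$ by deleting the first example and the feature of type 3. Its data matrix is $2\times2$ and diagonal.

We take $r=1$ and one constraint per feature, so that (1) is the full MSLR dual. In all cases $B\le16\omega<6$.

Write $\alpha=(u/2,\,4v/9,\,z/4)$, omitting $u$ for $\mathcal I_0$. The three types of quadratic terms are

$$\varphi_1=\tfrac\omega2v^2,\qquad\varphi_2=\tfrac\omega2z^2,\qquad\varphi_3=\tfrac\omega2\bar z^2,\qquad\text{where }\bar z=(1-\delta)z+\delta u.$$

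They are equal at $u=v=z=1$. Multipliers with total weights $\pi^*,1-\pi^*,0$ on the three types make $\nabla_\alpha L$ vanish there, so this point is $\alpha^*$. In particular, $\mathcal I_0$ is strictly complementary.

*Theorem 3:* There is an absolute constant $c>0$ such that the following hold for the starting point $\alpha^0=\frac12\mathbf 1$ and every schedule, monotone or not.

1) On $\mathcal I_0$, for all $k\ge1$,

$$e_k\ge\frac c{k^2},\qquad e_k\ge c\exp\Big(-\frac1c\sum_{j\le k}\frac1{q_j}\Big),\qquad e_k\ge c\min\Big\{1,\frac1{q_k}\Big\}.$$

Moreover, $\limsup_{k\to\infty}k\,e_k\ge c$.

2) On $\mathcal I(1,1)$, we have $e_k\ge c\,k^{-2}\log^2k$ for all $k\ge1$.

3) Let $T=2N+1$, $K\ge\log T$, and $\delta^2=(\log T)/K$. On $\mathcal I(N,\delta)$, we have $e_k\ge c(\log T)/K$ for all $k\le K$.

Appendix C contains the proof. The datasets are fixed before the schedule is chosen, so the theorem covers every adaptive rule for $q_k$.

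The first bound of part 1 and the bound of part 2 match Theorem 2(2), including its logarithms. The bound on the limit superior shows that no single schedule has error $o(1/k)$ at all times. Part 3 matches Theorem 2(1) in both $K$ and $T$ when $n$ and $B$ are bounded, since $e_0\le n(B/2+\log2)$.

### D. Discussion of Related Work

Exponential smoothing for finite minimax problems was studied by Xu [2]. The closest rate analysis is that of Pee and Royset [3], who obtain guarantees of order about $1/K$ for strongly convex problems with an unaccelerated inner method. Theorem 2 improves this exponent to $2$ on each fixed instance of (1). Theorem 3 limits the actual iterates, rather than a particular upper estimate for them.

Rates of order $K^{-2}$, up to logarithms, are known for structured strongly convex problems through the excessive gap technique [4] and accelerated homotopy smoothing [5]. Those methods change the iteration, whereas (4) changes only its parameter.

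The closest analog of Theorem 1 is due to Chizat [6]. He shows that Sinkhorn's algorithm with a concave annealing schedule solves optimal transport exactly when the inverse temperature diverges and its increments vanish. That coordinate descent can stop at nonoptimal points of a nonsmooth function is classical; see, e.g., [7]. Samakhoana and Grimmer [8] bound the approximation error of any smoothing of the maximum from below. Such a bound does not by itself limit the optimization error.

Our proofs borrow several ideas. Lemma 1 adapts the analysis of exact block minimization in [9], with relative entropy in place of gradient differences. The maximum-entropy multiplier used in Appendix B is familiar from exponential penalty trajectories [10]. We also use Hoffman's error bound [11]. Driving $1/q_k$ to zero at a prescribed horizon resembles the last-iterate step sizes for subgradient methods in [12].

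### E. Computational Complexity

On a fixed instance, the quenched schedule reaches error $\epsilon$ in $O(\epsilon^{-1/2}\log(1/\epsilon))$ sweeps. On $\mathcal I(1,1)$, started at the center, every schedule needs this order of sweeps. The estimate of [1] gives about $\epsilon^{-3}$. If no horizon is given, restarting with $K=2,4,8,\dots$ achieves the same bound for the best iterate.

The lower bounds concern Algorithm 1, with its fixed coordinate order and one parameter value per sweep. They do not apply to other solvers for (1). For example, methods that minimize a regularized maximum of linearizations converge linearly on smooth strongly convex minimax problems [13, Sec. 2.3].

## IV. Conclusion

We determined how far smoothing coordinate descent for MSLR can be improved through its schedule. Geometric growth can prevent convergence, and no schedule converges linearly on all instances. Linear growth has the best possible order, $1/k$, for an unspecified stopping time. With a prescribed horizon, the best rate valid for every fixed instance is $K^{-2}\log^2K$, and it is $K^{-2}$ under strict complementarity.

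We did not optimize the dependence on $n$ and $B$. Lower bounds for randomized coordinate orders are also left open.

## Appendix A: Proof of Theorem 1

Put $E_k=F_{q_k}(\alpha^k)-f^*\ge e_k$ and $\Gamma_k=\Gamma_{q_k}(\alpha^{k-1})$. For a nondecreasing schedule, Lemma 1, identity (3), and $D\le f^*$ give

$$E_k\le E_{k-1}-\frac{\Gamma_k}{M\max\{1,q_k\}},\qquad\Gamma_k\ge E_k-\frac{\log T}{q_k}.\tag{5}$$

Hence $E_k$ decreases to a limit $E_\infty\ge0$.

Suppose that both conditions hold and that $E_\infty>0$. Then $\Gamma_k\ge E_\infty/2$ for all large $k$, and the decreases in (5) have an infinite sum. This is impossible. Thus $e_k\to0$, and $\alpha^k\to\alpha^*$ by (2).

Conversely, suppose that $e_k\to0$ on $\mathcal I_0$ from the center. The second and third bounds of Theorem 3(1), proved independently in Appendix C, force $\sum_k1/q_k=\infty$ and $q_k\to\infty$. ∎

## Appendix B: Proof of Theorem 2

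In this appendix, $A$ denotes positive constants that depend only on the instance and may change from line to line.

Let $\bar\lambda$ maximize $H$ over $\Lambda^*$, and put $\bar H=H(\bar\lambda)$. We use the potential

$$P_q(\alpha)=F_q(\alpha)-f^*-\bar H/q.$$

By (3) and strong convexity,

$$P_q(\alpha)\ge2\|\alpha-\alpha^*\|^2+\tfrac1q\mathrm{KL}(\bar\lambda\,\|\,\lambda_q(\alpha))\ge0.\tag{6}$$

Increasing $q$ can raise this potential. The increase is governed by the entropy deficit $W$ in the next lemma.

*Lemma 2:* Let $q\ge1$ and $\alpha\in(0,1)^n$. Write $\lambda=\lambda_q(\alpha)$, $P=P_q(\alpha)$, $\Gamma=\Gamma_q(\alpha)$, and $W=\bar H-H(\lambda)$.

1) $W\le q\Gamma$.

2) $\Gamma\ge P-Aq^{-2}\log^2(2q)$. Under strict complementarity, $\Gamma\ge P-Aq^{-2}$.

3) If $qP\le1+4\log T$, then $W\le A\big(\sqrt\Gamma+q^2\|\alpha-\alpha^*\|^4\big)$.

*Proof:* Let $J=f^*-D(\lambda)\ge0$. Identity (3) gives

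$$\Gamma=P+W/q+J,\tag{7}$$

which proves part 1. The other parts need two preliminary facts.

*Growth of the dual function.* Let $\lambda^\circ$ be a point of $\Lambda^*$ nearest to $\lambda$ in the $\ell_1$-norm, and let $\theta=\|\lambda-\lambda^\circ\|_1$. Put $g=\nabla_\alpha L(\alpha^*,\lambda)$ and $b=f^*-L(\alpha^*,\lambda)\ge0$. Both are bounded uniformly in $\lambda$.

The $f_t$ are smooth near the interior point $\alpha^*$. A gradient step from $\alpha^*$ with a small fixed step size therefore shows that $J\ge b+\|g\|^2/A$.

Hoffman's theorem [11] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system. It gives $\theta\le A(\|g\|+b)$, and consequently

$$J\ge\theta^2/A,\qquad J\ge b.\tag{8}$$

*Optimality of $\bar\lambda$.* Let $I$ be the support of $\bar\lambda$. Entropy has infinite slope at zero, so every $\mu\in\Lambda^*$ is supported on $I$. It follows that $\bar\lambda\pm\epsilon(\mu-\bar\lambda)\in\Lambda^*$ for small $\epsilon$. Hence the affine function

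$$\Theta(\mu)=\sum_{t\in I}(1+\log\bar\lambda_t)(\mu_t-\bar\lambda_t)$$

vanishes on $\Lambda^*$, and $|\Theta(\lambda)|\le A\theta$.

*Part 2.* Let $\xi=\sum_{t\notin I}\lambda_t\le\theta$. We use concavity of $-x\log x$ for $t\in I$, and $-x\log x\le x\log q+1/q$ for $t\notin I$. This gives

$$-W\le A\theta+\xi\log q+T/q.$$

Insert this bound and (8) into (7), and minimize over $\theta$. The first claim follows.

Under strict complementarity, all constraints outside $I$ are inactive at $\alpha^*$. Thus $b\ge\xi/A$, and $J\ge(\theta^2+\xi)/A$. The resulting term $\xi(q^{-1}\log q-1/A)$ is nonpositive for large $q$, and so is at most a constant times $q^{-2}$ for all $q\ge1$. The second claim follows.

*Part 3.* We may assume $W>0$. Then (7) and (8) give $\theta\le A\sqrt\Gamma$.

By (6) and the hypothesis, $-\sum_t\bar\lambda_t\log\lambda_t\le1+5\log T$. Hence $\lambda_t\ge1/A$ for $t\in I$. Define vectors indexed by $I$ through

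$$\chi_t=\lambda_t-\bar\lambda_t,\qquad\zeta_t=\log\lambda_t-\log\bar\lambda_t.$$

They satisfy $\|\chi\|^2\le\langle\chi,\zeta\rangle$ and $\|\zeta\|\le A\|\chi\|$. Since $\Theta(\lambda^\circ)=0$,

$$\langle\lambda^\circ-\bar\lambda,\zeta\rangle=q\,[L(\alpha,\lambda^\circ)-L(\alpha,\bar\lambda)].$$

The bracket is a quadratic in $\alpha$, because $G$ cancels. Its value and gradient vanish at $\alpha^*$. With $s=\|\alpha-\alpha^*\|$, it is therefore at most $A\|\lambda^\circ-\bar\lambda\|s^2$. It follows that

$$\|\chi\|^2\le A\theta\|\chi\|+Aqs^2(\theta+\|\chi\|),\qquad\text{so}\qquad\|\chi\|^2\le A(\theta^2+q^2s^4).$$

Finally, $x\log x-y\log y\le(1+\log y)(x-y)+(x-y)^2/y$, and the indices outside $I$ contribute negatively to $W$. Thus

$$W\le\Theta(\lambda)+A\|\chi\|^2\le A(\theta+q^2s^4).\qquad∎$$

We now prove the theorem. Set $q_0=1$, $p_k=1+\gamma k$, and $k_0=\lfloor(K+1)/2\rfloor$. Both schedules are increasing. The bounds $p_k\le q_k\le4p_k$ hold for all $k$ under the linear schedule, and for $k\le k_0$ under (4).

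We use the following elementary fact, with $j=1$ or $2$ and $R>0$. If $X_0\le R$ and

$$X_k\le X_{k-1}-\frac{16\gamma}{p_k}\Big(X_k-\frac R{2p_k^j}\Big)\tag{9}$$

on an initial range of indices, then $X_k\le R/p_k^j$ on that range. Indeed, at a first violation, (9) would give $X_k\le Rp_{k-1}^{-j}-8\gamma Rp_k^{-j-1}\le Rp_k^{-j}$.

**Uniform bounds.** By (5), inequality (9) holds with $X_k=E_k$, $j=1$, and $R=U$, as long as $p_k\le q_k\le4p_k$. This proves the bound for the linear schedule. For (4), it gives $e_K\le E_{k_0}\le U/(1+\gamma K/2)$. Part 1 follows.

For part 2 we may assume that $K$ is large, and in particular that $K\ge1/\gamma$. Put $\kappa=1$ under strict complementarity and $\kappa=\log K$ otherwise. Define

$$P_k=P_{q_k}(\alpha^k),\qquad\tau_k=\frac1{q_{k-1}}-\frac1{q_k},\qquad W_k=\bar H-H(\lambda_{q_k}(\alpha^{k-1})).$$

Apply (3) at $\alpha^{k-1}$ with $\lambda=\lambda_{q_k}(\alpha^{k-1})$, once for $q_{k-1}$ and once for $q_k$. Together with Lemma 1, this gives

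$$P_{q_k}(\alpha^{k-1})\le P_{k-1}+\tau_kW_k,\qquad P_k\le P_{k-1}+\tau_kW_k-\frac{\Gamma_k}{Mq_k}.\tag{10}$$

Let $\rho_k=1-k/(K+1)$. We have $\rho_{k-1}\le2\rho_k$ and $1/(K+1)\le2\gamma/p_k$. Therefore

$$\tau_k=\frac{\rho_{k-1}^2-\rho_k^2}{p_{k-1}}+\frac{\gamma\rho_k^2}{p_kp_{k-1}}\le\frac{8\gamma\rho_k}{p_k^2},\qquad\frac{q_k}{q_{k-1}}\le5.\tag{11}$$

**First half of the run.** For $k\le k_0$, (11) gives $\tau_kq_k^2\le64\gamma=1/(2M)$. By Lemma 2(1) and (10),

$$P_k\le P_{k-1}-\frac{\Gamma_k}{2Mq_k}\le P_{k-1}-\frac{16\gamma}{p_k}\Gamma_k.$$

Since $P_{q_k}(\alpha^{k-1})\ge P_k$, Lemma 2(2) gives $\Gamma_k\ge P_k-A\kappa^2/p_k^2$. Also $P_0\le A$, uniformly in $\alpha^0$. Thus (9) holds with $X_k=P_k$, $j=2$, and $R=A\kappa^2$. We obtain

$$P_{k_0}\le A\kappa^2/K^2.$$

**Second half of the run.** Suppose that $q_kP_{k-1}\le1$. Since $\tau_kq_k\le4$ and $W_k\le\log T$, the first inequality of (10) verifies the hypothesis of Lemma 2(3). With (6), we get

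$$W_k\le A\big(\sqrt{\Gamma_k}+q_k^2P_{k-1}^2\big).$$

Substitute this into (10) and maximize over $\Gamma_k\ge0$. For a fixed constant $A_1$, the result is

$$P_k\le P_{k-1}+A_1\tau_k^2q_k+A_1\tau_kq_k^2P_{k-1}^2.\tag{12}$$

By (11),

$$\tau_k^2q_k\le64\gamma^2/p_k^3,\qquad\tau_kq_k^2\le5(q_k-q_{k-1}).$$

We can therefore fix a constant $A_2$ such that

$$V:=A_2\kappa^2/K^2\ \ge\ P_{k_0}+A_1\sum_{k_0<k\le K}\tau_k^2q_k.$$

Put $\eta=\min\{1/2,\,1/(20A_1)\}$, and let $k_1$ be the last index with $q_{k_1}\le\eta/V$. Since $q_{k_0}=O(K)$ and $q_K\ge\gamma K^3$, we have $k_0\le k_1<K$ for large $K$. Then (11) gives $q_{k_1}\ge\eta/(5V)$.

We claim that $P_k\le2V$ for $k_0\le k\le k_1$. If this holds before step $k$, then (12) applies up to and including step $k$. Summing it gives

$$P_k\le V+20A_1V^2q_k\le2V,$$

which proves the claim by induction.

Finally, $E_k$ is nonincreasing, so

$$e_K\le E_{k_1}=P_{k_1}+\frac{\bar H}{q_{k_1}}\le\Big(2+\frac{5\log T}\eta\Big)V.$$

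This proves part 2. ∎

## Appendix C: Proof of Theorem 3

In this appendix, all constants are absolute. For $\mathcal I_0$ we put $N=\delta=1$. The key fact is that the last coordinate cannot cross its optimal value from above. Close to that value, it can decrease only when $q$ is large, and then only by a small amount.

*Lemma 3:* There are constants $A$ and $c_0\in(0,1/8]$ with the following property. Suppose that a sweep with parameter $q>0$, on $\mathcal I(N,\delta)$ or $\mathcal I_0$, moves $z$ to $z_+<z$. Then $s=z_+-1$ is positive. If also $s\le c_0\delta$, then

$$z-z_+\le\frac{As}q,\qquad\frac1q\le\begin{cases}As&\text{on }\mathcal I_0,\\[2pt]A\delta s/\log(N\delta/s)&\text{on }\mathcal I(N,\delta).\end{cases}$$

*Proof:* Let $\pi$ be the total weight that $\lambda_q$ gives to type 1, and let $\nu$ be the share of type 3 in the remaining weight. With $\Pi=q^{-1}\log(e^{q\varphi_2}+Ne^{q\varphi_3})$, we have

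$$\frac\pi{1-\pi}=Ne^{q(\varphi_1-\Pi)},\qquad\frac\nu{1-\nu}=Ne^{-q(\varphi_2-\varphi_3)},\qquad\partial_z\Pi=\omega[(1-\nu)z+\nu(1-\delta)\bar z].\tag{13}$$

Neither $\Pi$ nor $\nu$ depends on $v$. For $\mathcal I_0$, put $\nu=0$ and $\Pi=\varphi_2$, and omit all statements about $u$, $\bar z$, and $\varphi_3$.

Let $\ell(x)=\log((1-x)/x)$, and define

$$\mu_1(v)=\frac{4\ell(4v/9)}{9\omega v},\qquad\mu_2(z)=\frac{\ell(z/4)}{4\omega z}.$$

Both functions are smooth and strictly decreasing on $(0,9/8]$. They satisfy $\mu_1(1)=\pi^*$ and $\mu_2(1)=1-\pi^*$. The derivative of $\mu_1$ is at most $-1$ on $(0,1]$.

From now on, $u$ and $v$ denote the updated values. Quantities without a subscript are evaluated at $(u,v,z)$, and those with the subscript $+$ at $(u,v,z_+)$. The three coordinate minimizations give

$$0\le\tfrac12\ell(u/2)\le\omega\delta\nu\bar z,\qquad\pi=\mu_1(v),\qquad(1-\pi_+)(\partial_z\Pi)_+=\omega z_+\mu_2(z_+).\tag{14}$$

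We have $\bar z<4$, and $\ell(u/2)\ge2(1-u)$ for $u\le1$. The first relation therefore implies

$$0\le1-u\le4\omega\delta\nu.\tag{15}$$

Since $\Pi$ is strictly increasing in $z$, we have $\pi<\pi_+$.

Put $\hat z=\max\{z_+,1\}$. Then $\bar z_+\le\hat z$, and (13) gives

$$\frac{\pi_+}{1-\pi_+}\ge\tfrac12e^{q\omega(v^2-\hat z^2)/2}.$$

In particular,

$$\pi_+<1/3\quad\Longrightarrow\quad v<\hat z.\tag{16}$$

*No crossing.* Suppose that $z_+\le1$. Then $(\partial_z\Pi)_+\le\omega$ and $z_+\mu_2(z_+)\ge1-\pi^*$, so (14) gives $\pi_+\le\pi^*<1/3$. By (16), $v<1$. Hence $\pi=\mu_1(v)>\pi^*\ge\pi_+$, a contradiction. Thus $s>0$.

*Length of the step.* Let $s\le c_0\delta$, with $c_0$ sufficiently small. Now $\bar z_+\le z_+$, so $(\partial_z\Pi)_+\le\omega z_+(1-\delta\nu_+)$. By (14),

$$1-\pi_+\ge\mu_2(z_+)(1+\delta\nu_+)\ge1-\pi^*-As+\delta\nu_+/2.$$

Thus $\pi_+<1/3$, and (16) gives $\pi>\mu_1(z_+)$. Altogether,

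$$\pi^*-As\le\pi<\pi_+\le\pi^*+As-\delta\nu_+/2.\tag{17}$$

After enlarging $A$, this yields $\nu_+\le As/\delta\le1/2$.

The difference $\varphi_2-\varphi_3$ is nondecreasing in $z$ for $z\ge1$. Hence the share of type 3 is at most $\nu_+$ throughout $[z_+,z]$, and $\partial_z\Pi\ge\omega/2$ there. By (13) and (17),

$$\frac{q\omega}2(z-z_+)\le q(\Pi-\Pi_+)=\ell(\pi)-\ell(\pi_+)\le As.$$

This proves the bound on $z-z_+$.

*Size of $q$ on $\mathcal I_0$.* From $\mu_1(v)=\pi\le\pi^*+As$ we get $v\ge1-As$. Hence $(\varphi_2-\varphi_1)_+\le As$. On the other hand, $\pi_+<1/3$ means that $q(\varphi_2-\varphi_1)_+>\log2$. Thus $1/q\le As$.

*Size of $q$ on $\mathcal I(N,\delta)$.* Since $\nu\le\nu_+\le As/\delta$, (15) gives $1-u\le As$. Therefore

$$(\varphi_2-\varphi_3)_+\le\omega z_+\delta(z_+-u)\le A\delta s.$$

The middle identity of (13) now gives $Ne^{-Aq\delta s}\le2\nu_+\le As/\delta$. For sufficiently small $c_0$, taking logarithms yields $Aq\delta s\ge\frac12\log(N\delta/s)$. ∎

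We now prove the theorem, with $A$ and $c_0$ fixed as in Lemma 3. Let $z_k$ be the value of $z$ after $k$ sweeps. Since $z_0=2$, the lemma shows that $z_k>1$ for all $k$. Define

$$\sigma_k=\min\{c_0,\ (z_k-1)/\delta\}.$$

Then $\sigma_0=c_0$, and (2) gives

$$e_k\ge\delta^2\sigma_k^2/8.\tag{18}$$

Whenever $\sigma_k<\sigma_{k-1}$, Lemma 3 applies with $s=\delta\sigma_k$.

**Part 1.** On $\mathcal I_0$, every step satisfies

$$\sigma_{k-1}\le\sigma_k(1+A/q_k),\qquad\frac1{\sigma_k}\le\frac1{\sigma_{k-1}}+A^2.$$

Iterating these inequalities and using (18) proves the first two bounds.

For the third, suppose that $e_k$ is below a small absolute constant. By (2), $z_k$ is close to $1$. The last coordinate minimization then gives $1-\pi=\mu_2(z_k)\ge2/3$ at $\alpha^k$. Hence $\varphi_2-\varphi_1\ge(\log2)/q_k$ at that point. Since $\pi^*f_1+(1-\pi^*)f_2\ge f^*$ everywhere,

$$e_k\ge\pi^*(\varphi_2-\varphi_1)\ge\pi^*(\log2)/q_k.$$

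This proves the third bound.

Let $c_1$ be a constant for which all three bounds hold. Suppose that $e_k\le c_1^2/(2k)$ for all large $k$. The third bound gives $1/q_k\le c_1/(2k)$ for all large $k$. The second then bounds $e_k$ below by a positive multiple of $k^{-1/2}$, a contradiction. Therefore $\limsup_k k\,e_k\ge c_1^2/2$.

**Parts 2 and 3.** On $\mathcal I(N,\delta)$, Lemma 3 gives

$$\sigma_{k-1}-\sigma_k\le\frac{A^2\delta^2\sigma_k^2}{\log(N/\sigma_k)}.$$

The function $\psi(\sigma)=\sigma^{-1}\log(N/\sigma)$ is convex and decreasing on $(0,c_0]$. Its derivative has absolute value at most $2\sigma^{-2}\log(N/\sigma)$. Thus $\psi(\sigma_k)-\psi(\sigma_{k-1})\le2A^2\delta^2$, and

$$\frac{\log(N/\sigma_k)}{\sigma_k}\le\frac{\log(N/c_0)}{c_0}+2A^2\delta^2k.\tag{19}$$

For $N=\delta=1$, the right side is $O(k)$. Either $\sigma_k\ge k^{-1/2}$ or $\log(1/\sigma_k)\ge\frac12\log k$. In both cases $\sigma_k$ is at least a constant times $(\log k)/k$, and (18) proves part 2.

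For $\delta^2=(\log T)/K$ and $k\le K$, the right side of (19) is $O(\log T)$. Also $\log(N/\sigma_k)\ge\log(8N)\ge\log T$. Hence $\sigma_k$ is bounded below by an absolute constant, and (18) proves part 3. ∎
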